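# On quadratic programs with an exact semi-definite formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the convex hull of the lifted feasible set of a quadratic program can be described by linear matrix inequalities, with any number of auxiliary variables. We consider compact sets in $\mathbb R^n$ given by quadratic inequalities whose active gradients are linearly independent. We assume either that fewer than $n$ constraints are active at each point, or that $n\ge4$ and no constraint factors. For these sets we give a complete answer. A description exists if and only if no three constraints are active together, and any two that are active together have one positive eigenvalue each and a nontrivial linear combination of rank at most two. We also treat two regular homogeneous quadratic equations on the unit sphere in at least six variables. Unless some nontrivial real combination of the equations factors, the only such problem with an exact formulation is, up to linear equivalence, minimization over the $3\times2$ Stiefel matrices.

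*MSC:* 90C22, 90C20, 14P10

*Keywords:* Quadratic programming, Semi-definite programming, Convex hull, Spectrahedral shadow, Stiefel matrix

## 1. Introduction

Let $q_i(x)=x^TA_ix+2b_i^Tx+c_i$, $i=0,\dots,k$, be real polynomials in $x\in\mathbb R^n$, with $A_i$ symmetric. We consider the quadratic programming problem

$$\text{minimize } q_0(x)\quad\text{subject to}\quad q_1(x)\ge0,\ \dots,\ q_k(x)\ge0. \tag{1}$$

Denote its feasible set by $F$, and put $\hat x=(1,x^T)^T$. The cost is linear in $\hat x\hat x^T$, so (1) is a linear minimization over the convex hull $\operatorname{co}(S)$ of
$$S=\{\hat x\hat x^T:\ x\in F\}.$$
If $\operatorname{co}(S)$ is a projection of the solution set of a linear matrix inequality (LMI), then one semi-definite program solves (1) for every cost. We then say that $F$ has an *exact formulation*.

**Problem 1.** For which constraints does $F$ have an exact formulation?

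Positive answers have been found one family at a time:

- one constraint, and a ball with one linear cut [15];
- a ball with parallel cuts [4], or with cuts that do not meet [6];
- the intersection of two balls [11];
- such sets with disjoint ellipsoidal hollows removed [17].

For crossing cuts and for two ellipsoids, gaps are known for particular relaxations [4], and stronger relaxations are still being proposed [5].

In the negative direction, Scheiderer [14] showed that convex semialgebraic sets need not be projections of LMI sets. Further examples are the sets of separable states [8] and the copositive cones [2]. Blekherman, Smith and Velasco [1] determined the varieties on which the standard relaxation is exact.

A gap in one relaxation does not settle Problem 1, since a new LMI may close it. Dodig, Stošić and Xavier [7] found such an LMI for the set $\mathsf O(3,2)$ of $3\times2$ Stiefel matrices. Their conjecture that it gives the convex hull was recently proved by Zhou, Chen and Xia [18]. That problem has three homogeneous constraints, one more than the general theory covers [13]. This leads to a second question.

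**Problem 2.** For which symmetric $B_1,B_2\in\mathbb R^{N\times N}$ is the convex hull of
$$\{xx^T:\ x^Tx=1,\ x^TB_1x=x^TB_2x=0\} \tag{2}$$
a projection of an LMI set?

We solve Problem 1 for compact regular feasible sets, with a restriction on vertices that is void when $k<n$. Every such set with an exact formulation is built from convex quadrics with non-crossing cuts, by gluing along the cuts and removing ellipsoids. We solve Problem 2 for regular constraints and $N\ge6$. Apart from the cases that reduce to a single equation, the example of [7] is the only one.

In Section 2 we state the results and prepare the tools. In Section 3 we treat four particular sets, which serve as obstructions. Sections 4 and 5 contain the proofs of the two theorems, and Section 6 gives applications.

## 2. Describing the convex hull

Write $q_i(x)=\hat x^TQ_i\hat x$, where
$$Q_i=\begin{bmatrix}c_i&b_i^T\\ b_i&A_i\end{bmatrix}.$$
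Constraint $i$ is *active* at $p\in F$ if $q_i(p)=0$. We assume the following.

**(H1)** $F$ is nonempty and compact, and at each point of $F$ the gradients of the active constraints are linearly independent.

**(H2)** Either fewer than $n$ constraints are active at each point of $F$, or $n\ge4$ and no constraint $q_i$ is a product of two nonconstant affine functions.

**Theorem 1.** *Under (H1) and (H2), the set $F$ has an exact formulation if and only if both of the following hold.*

*(i) No three constraints are active at the same point of $F$.*

*(ii) Whenever two constraints $i\ne j$ are active at the same point of $F$, each of $Q_i,Q_j$ has exactly one positive eigenvalue, and some nontrivial real linear combination of $Q_i,Q_j$ has rank at most two.*

Geometrically, (ii) says that $F$ is locally convex along each edge and that each edge lies in a hyperplane.

**Theorem 2.** *Let $N\ge6$ and $Z=\{x\in\mathbb R^N:x^TB_1x=x^TB_2x=0\}\ne\{0\}$. Suppose that $B_1x$ and $B_2x$ are linearly independent for all nonzero $x\in Z$. Then the convex hull of (2) is a projection of an LMI set if and only if one of the following holds.*

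*(a) Some nontrivial real linear combination of $B_1,B_2$ has rank at most two.*

*(b) $N=6$, and an invertible linear map takes $Z$ onto $\{\lambda\operatorname{vec}(Q):\lambda\in\mathbb R,\ Q\in\mathsf O(3,2)\}$.*

We call a projection of an LMI set a *shadow*. Shadows are preserved by linear images and preimages, finite intersections and sums, and duality (see [14]). For a closed set $E\subset\mathbb R^n$ we use the following notation.

- $K(E)$ is the convex cone generated by the matrices $\hat x\hat x^T$, $x\in E$.
- $\mathcal P(E)$ is the cone of polynomials of degree at most two that are nonnegative on $E$.
- $\mathcal C(E)$ is the cone of convex polynomials in $\mathcal P(E)$.

A compact set $E$ has an exact formulation if and only if $K(E)$, or equivalently its dual $\mathcal P(E)$, is a shadow. In that case $\mathcal C(E)$ is a shadow too. We work with $\mathcal C(E)$ because convex polynomials allow us to magnify $E$ near a point and ignore the rest of it.

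For a finite-dimensional space $U$ of real functions on $E$, let $\Sigma U$ be the cone of sums of squares of elements of $U$. It is a linear image of a cone of positive semi-definite matrices. Hence the quadratic polynomials whose restrictions lie in $\Sigma U$ form a shadow. The following converse is essentially from [14, Section 3]; see also [8].

**Lemma 3.** *Let $E$ be semialgebraic, and let a closed convex cone $\mathcal A\subset\mathcal P(E)$ be a shadow. Then $\mathcal A|_E\subset\Sigma U$ for a finite-dimensional space $U$ of semialgebraic functions on $E$.*

**Proof.** Write $\mathcal A$ as the projection of a cone $\{(f,y):M(f,y)\succcurlyeq0\}$, with $M$ linear. After passing to the linear hull of this cone and removing the common kernel of the matrices, we may assume that the LMI is strictly feasible.

For $x\in E$, the functional $(f,y)\mapsto f(x)$ is nonnegative on the cone. By duality it equals $\operatorname{Tr}(B(x)M(f,y))$ for some $B(x)\succcurlyeq0$, which can be chosen semialgebraically in $x$. Thus
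$$f(x)=\|M(f,y)^{1/2}B(x)^{1/2}\|^2$$
in the Frobenius norm. Let $U$ be spanned by the entries of $B(x)^{1/2}$. □

**Lemma 4.** *Let $\varphi_j:E\to\mathbb R^r$ converge pointwise to a map $\varphi$ with linearly independent components. If $G_j\succcurlyeq0$ and $\varphi_j^TG_j\varphi_j\to f$ pointwise, then $f=\varphi^TG\varphi$ for some $G\succcurlyeq0$. In particular, $\Sigma U$ is closed under pointwise limits.*

**Proof.** Choose $r$ points at which the values of $\varphi$ form a basis of $\mathbb R^r$. Evaluation at these points shows that the $G_j$ are bounded. Pass to a convergent subsequence. □

**Lemma 5.** *Suppose that $\mathcal C(E)|_E\subset\Sigma U$. Let $L$ be an affine subspace and $f\in\mathcal C(E\cap L)$. Then $f$ agrees on $E\cap L$ with an element of $\Sigma U$.*

**Proof.** For $\delta>0$, put $f_\delta=f+\delta(1+\|x\|^2)$. The set $E\cap\{f_\delta\le0\}$ is compact and misses $L$. So $f_\delta+R\operatorname{dist}(x,L)^2\in\mathcal C(E)$ for large $R$. Restrict to $E\cap L$, let $\delta\to0$, and use Lemma 4. □

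For closed sets, we write $E_j\to M$ if two conditions hold: every point of $M$ is a limit of points $x_j\in E_j$, and every compact set that misses $M$ also misses $E_j$ for large $j$. The normalization in the next proof is similar in spirit to the one in [3].

**Lemma 6.** *Let $E_j\to M$, and let $U_j$ be spaces of functions on $E_j$ of bounded dimension.*

*(a) If $\mathcal C(E_j)|_{E_j}\subset\Sigma U_j$ for all $j$, then $\mathcal C(M)$ is a shadow.*

*(b) If $\mathcal P(E_j)|_{E_j}\subset\Sigma U_j$ and $E_j\subset M$ for all $j$, then $\mathcal P(M)$ is a shadow.*

**Proof.** Put $\rho(x)=1+\|x\|$. Only functions $\varphi$ with $\varphi/\rho$ bounded can occur in a sum of squares equal to a quadratic polynomial. So we may assume that all functions in $U_j$ have this property and, after passing to a subsequence, that $\dim U_j=r$.

For a basis $\varphi_1,\dots,\varphi_r$ of $U_j$, choose $y_1,\dots,y_r\in E_j$ at which $|\det[\varphi_a(y_b)/\rho(y_b)]|$ is at least half of its supremum. Take the basis $\psi_{j,1},\dots,\psi_{j,r}$ with $\psi_{j,a}(y_b)=\delta_{ab}\rho(y_b)$. Cramer's rule gives $|\psi_{j,a}|\le2\rho$.

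Suppose that a quadratic polynomial $f$ equals $\psi_j^TG_j\psi_j$ on $E_j$, with $G_j\succcurlyeq0$. The diagonal entries of $G_j$ are $f(y_a)/\rho(y_a)^2$. Hence $G_j$ is bounded in terms of $f$ alone.

For each $x\in M$, fix a sequence $x_j\to x$ with $x_j\in E_j$. Define $\psi(x)=\lim\psi_j(x_j)$ along a fixed free ultrafilter, and let $U$ be spanned by the components of $\psi$. Every quadratic polynomial that lies in $\Sigma U_j$ for all large $j$ then lies in $\Sigma U$ on $M$.

In case (b), this shows that $\mathcal P(M)$ consists exactly of the quadratic polynomials in $\Sigma U$. In case (a), let $f\in\mathcal C(M)$. The compact set $\{f_\delta\le0\}$ misses $M$, so $f_\delta\in\mathcal C(E_j)$ for large $j$. By Lemma 4, $f\in\Sigma U$. Thus $\mathcal C(M)$ consists exactly of the convex quadratic polynomials in $\Sigma U$. □

By Lemma 3, the dimension bound is automatic when the $E_j$ are images, under invertible affine maps, of one compact semialgebraic set with an exact formulation.

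## 3. Four particular cases

With $u\in\mathbb R$ and $s,w\ge0$, consider the sets
$$M_1=\{(u,\ s-u^2,\ w)\},\qquad M_2=\{(u,\ u^2,\ s,\ w)\},$$
$$M_3=\{(u,\ s,\ u^2-s^2)\},\qquad M_4=\{(u,\ u^2,\ u^3-s)\}.$$
They will arise, respectively, from an edge with a concave face, a curved triple intersection, a saddle-shaped face with boundary, and a twisted edge.

**Proposition 7.** *None of the cones $\mathcal C(M_1),\dots,\mathcal C(M_4)$ is a shadow.*

We first use symmetry to replace the unknown functions of Lemma 3 by monomials. Translations and scalings are used for a similar purpose in [8, 14], and fractional monomials in [2].

**Lemma 8.** *Let $M$ be $M_1$, $M_3$ or $M_4$, and suppose that $\mathcal C(M)$ is a shadow. Then $\mathcal C(M)|_M\subset\Sigma U$, where $U$ is spanned by finitely many monomials*
$$u^\beta s^\alpha w^\gamma,\qquad \beta\in\mathbb Z_{\ge0},\quad\alpha,\gamma\in\mathbb Q_{\ge0}.$$
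*For $M_3$ and $M_4$, the variable $w$ is absent. For $M_1$, we may require $\beta+2\alpha+2\gamma\le2$.*

**Proof.** Put $d=2,1,3$ for $M_1,M_3,M_4$, respectively. The substitutions
$$u\mapsto u+a,\qquad (u,s)\mapsto(\lambda u,\lambda^ds),\qquad w\mapsto\lambda w\qquad(\lambda>0)$$
are induced by affine automorphisms of $M$. Hence they preserve $\mathcal C(M)$. We start with $U$ from Lemma 3 and work on the set $s,w>0$.

Let $g_\lambda$ be one of the two scalings. Suppose that every $\varphi\in U$ has, at every point $z$ and for small $\lambda$, a convergent expansion
$$\varphi(g_\lambda z)=\sum_e\lambda^e\varphi_e(z). \tag{3}$$
Here $e$ runs over a fixed set $\{e\in\frac1m\mathbb Z:e\ge-m\}$. Call the first nonzero function $\varphi_e$ the initial term of $\varphi$. We claim that $U$ can be replaced by the span of the initial terms.

Let $U_0\subset U$ consist of the functions whose expansions all vanish. Filtering by the lowest exponent, choose a basis $\varphi^1,\dots,\varphi^r$ of a complement of $U_0$ with linearly independent initial terms. Let $e_1,\dots,e_r$ be their exponents.

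For $f\in\mathcal C(M)$, write $f\circ g_\lambda^{-1}$ as an element of $\Sigma U$, and compose with $g_\lambda$. At each point, the contributions of $U_0$ vanish for small $\lambda$, while $\lambda^{-e_a}\varphi^a\circ g_\lambda$ tends to the initial term of $\varphi^a$. Lemma 4 proves the claim.

For $M_1$, we first apply the claim to $w\mapsto\lambda w$. Then (3) is the Puiseux expansion in $w$. The integer $m$ can be chosen uniformly because the functions $w\mapsto\varphi(u,s,w)$ satisfy algebraic equations of bounded degree. The initial terms are $w^\gamma\psi(u,s)$, where $\psi$ is semialgebraic, being a limit.

In all three cases we now have finitely many semialgebraic functions $\psi(u,s)$. By the Puiseux theorem with a parameter [12], there are $u_0$ and $m$ such that, for $(u,s)$ near $(u_0,0)$ with $s>0$, each $s^m\psi$ is a convergent power series in $u-u_0$ and $s^{1/m}$. Translate so that $u_0=0$, and apply the claim to $(u,s)\mapsto(\lambda u,\lambda^ds)$. The initial terms are finite sums of monomials with $\beta\in\mathbb Z_{\ge0}$. Enlarge $U$ to the span of these monomials.

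Terms of extreme degree cannot cancel in a sum of real squares. So negative powers of $s$ and $w$ do not occur, and the identities extend to $s,w\ge0$ by continuity. Finally, give $u,s,w$ the weights $1,2,2$. A quadratic polynomial on $M_1$ has weighted degree at most four, which gives the last assertion. □

We now prove Proposition 7. In each case we suppose that the cone is a shadow.

### 3.1. Case $M_1$

For $\delta>0$, the equations
$$w=u,\qquad s=(u-1)(u+\delta)$$
describe a line in $\mathbb R^3$, because $s-u^2$ is affine in $u$. This line meets $M_1$ in the ray $u\ge1$.

On the line, the monomials $s$ and $w$ are combinations of $1,u,u^2$. All other monomials in Lemma 8 have $\alpha,\gamma<1$. Thus, by Lemma 5, the function $u-1$ is a sum of squares on $u\ge1$ of linear combinations of
$$u^{\beta+\gamma}(u+\delta)^\alpha(u-1)^\alpha,\qquad 0\le\alpha,\gamma<1.$$
The exponents run over a finite set independent of $\delta$.

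As $\delta\to0$, these functions tend to
$$u^{\alpha+\beta+\gamma}(u-1)^\alpha. \tag{4}$$
The functions (4) are linearly independent. Indeed, their behaviour at $u=1$ separates the different values of $\alpha$, and $\beta+\gamma$ determines both $\beta$ and $\gamma$. By Lemma 4,
$$u-1=\sum_j\varphi_j(u)^2\qquad(u>1),$$
where the $\varphi_j$ are real linear combinations of (4).

Continue this identity analytically into the upper half-plane, and let $u\to0$. Every nonconstant function in (4) tends to zero. Hence $-1$ is a sum of squares of real numbers, a contradiction.

### 3.2. Case $M_2$

The surjective linear map $\pi(x)=(x_1,x_3-x_2,x_4)$ takes $M_2$ onto $M_1$. So $\mathcal C(M_1)$ is the preimage of $\mathcal C(M_2)$ under $f\mapsto f\circ\pi$. This contradicts Section 3.1.

### 3.3. Case $M_3$

The plane $x_3=0$ meets $M_3$ in the two rays $u=\pm s$, on which $s-u\ge0$. By Lemmas 5 and 8, we have $s-u=\sum\varphi_j(u,s)^2$ on both rays, where the $\varphi_j$ are polynomials in $u$ and some $s^{1/m}$.

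The ray $u=s$ gives $\varphi_j(s,s)=0$. Therefore $\varphi_j(-s,s)=O(s)$ as $s\to0$. The ray $u=-s$ now gives $2s=O(s^2)$, a contradiction.

### 3.4. Case $M_4$

The plane $x_3=x_2$ meets $M_4$ where $s=u^2(u-1)\ge0$, that is, where $u=0$ or $u\ge1$. Thus $u\ge0$ on this section. By Lemmas 5 and 8, $u=\sum\varphi_j(u,\sigma)^2$ there, where the $\varphi_j$ are real polynomials and $\sigma=s^{1/m}$ with $m\ge2$.

The polynomial $\sigma^m-u^2(u-1)$ is irreducible, by Eisenstein's criterion at $u-1$. It has infinitely many common zeros with $u-\sum\varphi_j^2$. Hence
$$u-\sum_j\varphi_j^2=h\cdot\big(\sigma^m-u^2(u-1)\big)$$
for a polynomial $h$. The constant terms give $\varphi_j(0,0)=0$ for all $j$. The left side then has the linear term $u$, while the right side has no linear term. This completes the proof of Proposition 7. □

## 4. Proof of Theorem 1

We need two elementary facts. First, if $q_i(p)=0$ and $\nabla q_i(p)\ne0$, then
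$$Q_i\ \text{ is congruent to }\ \operatorname{diag}(1,-1)\oplus A_i|_{\nabla q_i(p)^\perp}. \tag{5}$$
This follows by splitting off a hyperbolic plane that contains $\hat p$. The second fact is the following lemma.

**Lemma 9.** *Let $q\ne0$ be a polynomial of degree at most two on $\mathbb R^d$, $d\ge2$. Suppose that $q$ vanishes on a nonempty compact smooth hypersurface $Y$ without boundary. Then the quadratic part of $q$ is definite, and $Y$ is the ellipsoid $q=0$.*

**Proof.** Choose a point $o$ enclosed by $Y$ with $q(o)\ne0$. Every line through $o$ meets $Y$ on both sides of $o$. On that line, $q$ therefore has no further zeros, and its leading coefficient has sign opposite to that of $q(o)$. □

### 4.1. Necessity

Suppose that $F$ has an exact formulation. If $f\in\mathcal P(F)$, then $K(F\cap\{f=0\})$ is a linear section of $K(F)$. So we keep an exact formulation when we turn a constraint into an equation or intersect with an affine subspace. By Lemma 6(a) and Proposition 7, no set $M_1,\dots,M_4$ is a limit of invertible affine images of a set obtained in this way.

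For $p\in F$, let $T_p$ be the orthogonal complement of the active gradients.

**Lemma 10.** *Let constraint $i$ be active at $p\in F$.*

*(a) If exactly two constraints are active at $p$, then $v^TA_iv\le0$ on $T_p$.*

*(b) If exactly three constraints are active at $p$, then $v^TA_iv=0$ on $T_p$.*

*(c) If exactly two constraints are active at $p$, and $A_i$ is indefinite on $\nabla q_i(p)^\perp$, then $v^TA_iv=0$ on $T_p$.*

**Proof.** Let $i=1$, number the active constraints consecutively, and choose vectors $e_j$ dual to their gradients. In each limit below, the rescaled active constraints converge coefficientwise to a system with independent gradients. The inactive constraints hold near $p$. So the sets converge by the implicit function theorem.

(a) Suppose that $v\in T_p$ and $c=v^TA_1v>0$. Put
$$x=p+\varepsilon uv+\varepsilon^2ye_1+\varepsilon^{3/2}we_2.$$
Then $\varepsilon^{-2}q_1\to y+cu^2$ and $\varepsilon^{-3/2}q_2\to w$. The limit set $\{y+cu^2\ge0,\ w\ge0\}$ is an affine copy of $M_1$.

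(b) Suppose that $v\in T_p$ and $c=v^TA_1v\ne0$. Add the term $\varepsilon^{3/2}se_3$ to $x$, and impose $q_1=0$. The limit set $\{y+cu^2=0,\ s,w\ge0\}$ is an affine copy of $M_2$.

(c) There are $v,v'\in\nabla q_1(p)^\perp$ with
$$v^TA_1v=v'^TA_1v'=0,\qquad v^TA_1v'\ne0.$$
Near each of them, the null cone of $A_1$ in $\nabla q_1(p)^\perp$ is a smooth hypersurface. If the form does not vanish on $T_p$, this hypersurface is not locally contained in $T_p$. So, after perturbing and scaling, we may assume that $\nabla q_2(p)^Tv=\nabla q_2(p)^Tv'=1$.

Impose $q_1=0$, and put
$$x=p+\tfrac\varepsilon2\big((s+u)v+(s-u)v'\big)+\varepsilon^2ye_1.$$
The limit set $\{2y=(u^2-s^2)\,v^TA_1v',\ s\ge0\}$ is an affine copy of $M_3$. □

*Proof of (i).* Choose $p\in F$ whose active set $I$ is as large as possible, and suppose that $|I|\ge3$. By (H1), each subset of $I$ is the active set at some points arbitrarily close to $p$. Let $J\subset I$ have three elements. By Lemma 10(b) and continuity,
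$$v^TA_iv=0\quad\text{if } i\in J\text{ and }v\perp\nabla q_j(p)\text{ for all }j\in J. \tag{6}$$

Suppose first that $|I|<n$, and take $0\ne v\in T_p$. By (6), all constraints in $I$ vanish on the line $p+\mathbb Rv$. Since $F$ is compact, a further constraint becomes active at a point where this line leaves $F$. This contradicts the choice of $p$.

Now suppose that $|I|=n$. Then the second alternative in (H2) holds. Let $e_j$, $j\in I$, be the basis dual to the active gradients, and fix $i\in I$.

If $A_i$ were indefinite on $\nabla q_i(p)^\perp$, then Lemma 10(c) and continuity would make it vanish on $n-1\ge3$ distinct hyperplanes of that space. This is impossible, so it is semi-definite there. By (6), $e_j^TA_ie_j=0$ for all $j\ne i$. Thus $q_i$ vanishes on its tangent hyperplane, and by (H2) it is affine.

Hence $F$ lies in a simplicial cone with vertex $p$, and coincides with that cone near $p$. Dilating about $p$ and using Lemma 6(b), we find that $\mathcal P(\mathbb R^n_+)$ is a shadow. But this is the cone of copositive matrices of size $n+1\ge5$, which is not a shadow by [2]. This proves (i).

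*Proof of (ii).* Call a connected component of the set of points with two active constraints an *edge*. Let $Y$ be an edge on which $q_1$ and $q_2$ are active. By (i), (H1) and (H2), it is a compact connected analytic manifold without boundary, of dimension $n-2\ge1$.

Suppose that $Y$ lies in no hyperplane. Its Zariski closure is irreducible. By Bertini's theorem [10, Proposition 18.10], a general three-dimensional affine subspace $L$ cuts this closure in an irreducible curve that spans $L$. The real subspaces that meet $Y$ transversally are Zariski dense, so we may take $L$ among them. Then $Y\cap L$ contains an analytic arc $\gamma$ that lies in no plane.

Choose a point $p$ of this arc at which $\gamma',\gamma'',\gamma'''$ are independent. On $L$, the differentials of $q_1$ and $q_2$ at $p$ are independent and annihilate $\gamma'$. So one of them, say that of $q_1$, does not annihilate $\gamma''$.

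Choose affine coordinates on $L$, centred at $p$, in which
$$\gamma(\tau)=\big(\tau,\ \tau^2+O(\tau^3),\ \tau^3+O(\tau^4)\big).$$
Give $x_1,x_2,x_3$ the weights $1,2,3$. Since $q_1$ vanishes on $\gamma$,
$$q_1=a(x_2-x_1^2)+\text{terms of weight at least three},\qquad a\ne0.$$
Near $p$, the set $F\cap L\cap\{q_1=0\}$ is therefore a graph over one side of the plane curve $x_3=x_1^3+O(x_1^4)$. Under the maps $x_j\mapsto\varepsilon^{-j}x_j$ it tends to
$$\{x_2=x_1^2,\ \pm(x_1^3-x_3)\ge0\}.$$
This is an affine copy of $M_4$, a contradiction.

Thus $Y$ lies in a hyperplane $H$. Some nontrivial combination of $q_1,q_2$ vanishes at a given point of $H\setminus Y$. By Lemma 9, it vanishes on all of $H$. It is therefore a product of two affine functions, and its matrix has rank at most two.

It remains to count eigenvalues. Let $p\in Y$ and $i\in\{1,2\}$. If $q_i|_H=0$, then $A_i$ vanishes on $\nabla q_i(p)^\perp$. Otherwise $A_i$ is definite on $T_p$ by Lemma 9, and negative definite there by Lemma 10(a). By Lemma 10(c), it is then negative semi-definite on $\nabla q_i(p)^\perp$. In both cases, (5) shows that $Q_i$ has exactly one positive eigenvalue. This proves (ii).

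### 4.2. Sufficiency

We use the following known results.

- **Rank-one decomposition** [15]. If $X\succcurlyeq0$ and $\operatorname{Tr}(QX)=0$, then $X$ is a sum of matrices $yy^T$ with $y^TQy=0$.
- **Non-crossing cuts** [6]. Let $P$ be the intersection of the unit ball with $r$ half-spaces, no two of whose bounding hyperplanes meet in $P$. Then $K(P)$ is defined by an LMI without auxiliary variables, of size depending only on $n$ and $r$.
- **The Tietze–Nakajima theorem** [16]. A closed, connected, locally convex subset of $\mathbb R^n$ is convex.

Assume (i) and (ii). Since $K(E\cup E')=K(E)+K(E')$, it suffices to treat one connected component $G$ of $F$.

*Step 1: filling the hollows.* Let $J$ be the set of constraints that are active somewhere on $G$ and whose matrices have more than one positive eigenvalue. By (ii), a constraint $i\in J$ is never active together with another one. So $G\cap\{q_i=0\}$ is a compact smooth hypersurface. By Lemma 9 and the eigenvalue condition, $A_i$ is positive definite. Thus $O_i=\{q_i<0\}$ is an open ellipsoid whose boundary lies in $G$.

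Put $C=G\cup\bigcup_{i\in J}O_i$. Every other constraint that is active on $G$ can be written as
$$q=m^2-\|g\|^2, \tag{7}$$
with $m$ and $g$ affine. By (H1), $m\ne0$ wherever this constraint is active. It follows that $C$ is compact, connected and locally convex. Hence it is convex.

As in [17], we have
$$K(G)=\{X\in K(C):\ \operatorname{Tr}(Q_iX)\ge0\text{ for all }i\in J\}.$$
Indeed, let $X$ generate an extreme ray of the right side. If all the inequalities are strict, then $X$ is extreme in $K(C)$, so it comes from a point of $G$. If $\operatorname{Tr}(Q_iX)=0$, then the rank-one decomposition gives $X\in K(\partial O_i)\subset K(G)$. The other inclusion is clear. It therefore suffices to show that $K(C)$ is a shadow.

*Step 2: cutting along the edges.* Let $Y\subset G$ be an edge, so that $n\ge3$ by (H2). The combination in (ii) vanishes on $Y$ with nonzero gradient. Hence it is a product of two real affine functions with no common zero on $Y$. Since $Y$ is connected, it lies in a hyperplane $H_Y$.

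By (H1), at least one of the two active constraints is nonzero on $H_Y$. By Lemma 9 and (ii), its quadratic part is negative definite there, and its zero set in $H_Y$ is $Y$. Since $C$ is convex, $C\cap H_Y$ is the solid ellipsoid $D_Y=\operatorname{co}(Y)$.

The sets $D_Y$ are pairwise disjoint. For otherwise, take a line in $H_Y\cap H_{Y'}$ through a common point. It would leave $C$ at a point of $Y\cap Y'$.

The hyperplanes $H_Y$ divide $C$ into finitely many convex bodies. Let $P$ be one of them. If $H_Y$ meets $P$, then $D_Y\subset\partial P$, and we choose an affine equation $l_Y$ of $H_Y$ that is nonnegative on $P$. Let $\Phi$ be $\partial P$ with these sets $D_Y$ removed.

Radial projection identifies $\Phi$ with a sphere from which finitely many disjoint closed convex discs have been removed. So $\Phi$ is connected. It contains no edge point, so one and the same constraint (7) is active on all of it. We may take $m>0$ on $\Phi$. The closure of $\Phi$ contains the edges $Y$ that lie in $P$, and so $P=\operatorname{co}(\overline\Phi)$. We claim that
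$$P=\{x:\ m\ge\|g\|,\ \ l_Y\ge0\text{ for these edges }Y\}. \tag{8}$$
The right side is convex and contains $\overline\Phi$, hence it contains $P$. Moreover, $\partial P$ lies in its boundary. This forces equality.

*Step 3: the pieces.* In (8), replace the first inequality by
$$m\ge\big(\|g\|^2+\delta(1+\|x\|^2)\big)^{1/2},$$
and call the resulting set $P_\delta$. Then $P_\delta\subset P$, and $P_\delta\to P$ as $\delta\to0$.

For small $\delta>0$, the homogenized inequality defines a nondegenerate Lorentz cone. Since $P_\delta$ is compact and nonempty, the homogenized system defines exactly the cone over $P_\delta$. A linear change of homogeneous coordinates thus turns $P_\delta$ into a ball with non-crossing cuts.

By [6], $K(P_\delta)$ is defined by an LMI $\Lambda_\delta(X)\succcurlyeq0$ of size independent of $\delta$. Let $U_\delta$ be spanned by the entries of $\Lambda_\delta(\hat x\hat x^T)^{1/2}$. By duality and Lemma 4, $\mathcal P(P_\delta)|_{P_\delta}\subset\Sigma U_\delta$. Lemma 6(b) shows that $\mathcal P(P)$, and hence $K(P)$, is a shadow. Summing over the pieces $P$, we find that $K(C)$ is a shadow. □

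## 5. Proof of Theorem 2

Let $K_Z$ be the convex cone generated by the matrices $xx^T$, $x\in Z$. The convex hull of (2) is a shadow if and only if $K_Z$ is.

In case (a), regularity forces the combination to be a product of two real linear forms. Then $Z$ is the union of two quadrics, each inside a hyperplane, and the rank-one decomposition describes $K_Z$. In case (b), we apply [18, Theorem 1.1]. It states that the LMIs of [7] define the convex hull of the lifted set $\mathsf O(3,2)$.

Conversely, suppose that $K_Z$ is a shadow and that (a) fails. Let $\mathcal B$ be the real span of $B_1,B_2$. For $0\ne x\in Z$, put $T_x=\{B_1x,B_2x\}^\perp$.

*Step 1: two consequences of regularity.* First, $\mathcal B$ contains a nonsingular matrix. For otherwise, take $B\in\mathcal B$ of maximal rank and $0\ne y\in\ker B$. Maximality gives $y^TB'y=0$ for every $B'\in\mathcal B$. Then $y\in Z$ and $By=0$, contrary to regularity. So $\mathcal B$ has only finitely many singular members up to scaling.

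Second, no nonempty open part of $Z$ lies in a hyperplane. If one did, the restrictions of the two forms to that hyperplane would have a common real factor. They are linearly independent because (a) fails, so the factor would be linear. Then $Z$ would contain a subspace $\{l_1=l_2=0\}$ of dimension $N-2\ge4$. Write $x^TB_1x=l_1m_1+l_2m_2$, with $m_1,m_2$ linear. At a nonzero point where all four linear forms vanish, we would have $B_1x=0$, again contrary to regularity.

*Step 2: excluding cusps.* Let $E$ be a nonempty section of $Z$ by an affine hyperplane that misses the origin. Then $\mathcal C(E)$ is a shadow, since it corresponds to the forms that are nonnegative on $Z$ and on the parallel linear hyperplane.

Take $U$ from Lemma 3. Semialgebraic functions are continuously differentiable on a dense open set. Let $p\in E$ be a point near which all functions in $U$ are continuously differentiable.

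We claim that, if the restrictions of $\mathcal B$ to $T_p$ form a two-dimensional space, then they all have rank at most two. Such a space contains a nonempty open set of indefinite forms, and the rank condition is algebraic. So it suffices to consider indefinite restrictions.

Let $B,B'$ be a basis of $\mathcal B$. Choose affine coordinates $(y,z_1,z_2)$, centred at $p$, in which the corresponding equations of $E$ are
$$z_1+a(y)+r=0,\qquad z_2+a'(y)+r'=0.$$
Here $a,a'$ are the forms induced by $B,B'$ on $T_p/\mathbb Rp$, and $r,r'$ are quadratic forms that vanish when $z_1=z_2=0$. We also write $a(\cdot,\cdot)$ for the bilinear form of $a$.

Suppose that $a$ is indefinite of rank at least three. Its real null cone is Zariski dense in an irreducible quadric, and $a'$ is not a multiple of $a$. So there are vectors $v,v_1,v_2$ with
$$a(v)=0,\quad a'(v)\ne0,\quad a(v,v_1)=0,\quad a(v_1)\ne0,\quad a(v,v_2)\ne0.$$
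Intersect $E$ with the affine subspace
$$z_1=0,\qquad y=\xi v+\eta v_1+\kappa z_2v_2,$$
where $\kappa$ is a constant. The second equation gives $z_2=-a'(\xi v+\eta v_1)$ up to terms of order three. Give $\xi,\eta$ the weights $2,3$. The first equation becomes
$$a(v_1)\eta^2+\big(c-2\kappa\,a'(v)\,a(v,v_2)\big)\xi^3+\text{terms of higher weight}=0,$$
where $c$ does not depend on $\kappa$.

Choose $\kappa$ so that the coefficients of $\eta^2$ and $\xi^3$ have opposite signs. Near $p$, the section is then the cusp
$$\xi=\tau^2,\qquad\eta=O(\tau^3),\qquad z_2=O(\tau^4).$$
For large $R$, the convex polynomial $f=\xi+R\|x-p\|^2$ is nonnegative on the whole section. By Lemma 5, $f=\sum\varphi_j^2$ there, with $\varphi_j\in U$. Since $f(p)=0$, each $\varphi_j$ vanishes at $p$, and so it is $O(\tau^2)$ along the cusp. This gives $\tau^2=O(\tau^4)$, a contradiction. The claim follows. (Singular points were used in a related way against particular relaxations in [9].)

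*Step 3: recovering $\mathsf O(3,2)$.* Suppose that the form of some nonzero $B\in\mathcal B$ vanishes on $T_p$. Then $\operatorname{rank}B\le4$, so $B$ is singular. Also $\ker B\subset T_p$, for otherwise the form would vanish on a hyperplane and (a) would hold. Since $\mathcal B$ has no common kernel, this confines $p$ to one of finitely many proper subspaces.

By Steps 1 and 2, there is therefore a nonempty open set of points $x\in E$ at which all restrictions of $\mathcal B$ to $T_x$ have rank at most two. Fix such an $x$.

For nonsingular $B\in\mathcal B$, the kernel of the restriction to $T_x$ is
$$T_x\cap B^{-1}\operatorname{span}(B_1x,B_2x).$$
Its dimension is at most two and at least $N-4$. Hence $N=6$ and $B^{-1}B_1x\in T_x$.

We may take $B_1$ nonsingular. Put $W=B_1^{-1}B_2$. The choice $B=\lambda B_1-B_2$ gives $x^TB_1(\lambda I-W)^{-1}x=0$ for all large $\lambda$. Therefore
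$$x^TB_1W^jx=0\qquad\text{for all }j\ge0.$$
So the $W$-invariant space spanned by $x,Wx,W^2x,\dots$ lies in $Z$. It is isotropic for $B_1$, and thus has dimension at most three. By regularity it contains no real eigenvector of $W$, so its dimension is two.

Thus $x$ is annihilated by $h(W)$, where $h$ is one of the finitely many irreducible quadratic factors of the characteristic polynomial of $W$. By Step 1, one of these factors satisfies $h(W)=0$. After replacing $B_2$ by a combination of $B_1$ and $B_2$, we may assume that $W^2=-I$.

Regard $\mathbb R^6$ as $\mathbb C^3$, with $W$ acting as multiplication by $\mathrm i$. Then $x^TB_1y-\mathrm i\,x^TB_2y$ is a nondegenerate symmetric complex bilinear form. In suitable complex coordinates, $Z=\{z:z^Tz=0\}$. This equation says that $\operatorname{Re}z$ and $\operatorname{Im}z$ are orthogonal and have equal length, which is (b). □

## 6. Applications

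Theorem 1 shows that the hypotheses in the known exactness results cannot be removed by adding further LMIs or auxiliary variables.

**Corollary 11.** *Assume (H1).*

1. *For $n\ge4$, a ball with linear cuts has an exact formulation if and only if no two cuts are active at the same feasible point.*
2. *For $n\ge4$, an intersection of balls has an exact formulation if and only if no three of the spheres pass through the same feasible point.*
3. *For $n\ge3$, the intersection of two ellipsoids whose boundaries cross has an exact formulation if and only if a nontrivial combination of $Q_1,Q_2$ has rank at most two.*
4. *For $n\ge3$, a ball with an open ellipsoid removed has no exact formulation if the two boundaries cross.*

**Proof.** In parts 1 and 2, no constraint factors. In parts 3 and 4, we have $k=2<n$. So (H2) holds throughout.

In parts 1 and 2, condition (ii) is automatic. In part 1, if two cuts are active together, then moving along their intersection leads to a point with three active constraints. Conversely, any three active constraints include two cuts. In part 3, both matrices have exactly one positive eigenvalue. In part 4, the matrix of the hollow has $n$ positive eigenvalues. □

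Theorem 2 explains the place of the problem studied in [7]. For $\mathsf O(m,2)$, the two homogeneous equations are regular, and every nontrivial real combination of them has rank $2m$. So there is no exact formulation for $m\ge4$. The formulation for $m=3$ is also isolated: a small perturbation of the two equations destroys it, unless the perturbed cone is linearly equivalent to the original one.

The negative results concern semi-definite programs whose feasible set does not depend on the cost. They do not exclude other efficient algorithms. We have not classified feasible sets with vertices in dimension $n\le3$, sets with both vertices and factoring constraints, or Problem 2 for $N\le5$.

## References

[1] G. Blekherman, G.G. Smith, M. Velasco, Sums of squares and varieties of minimal degree, J. Amer. Math. Soc. 29 (2016) 893–913.

[2] M. Bodirsky, M. Kummer, A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312.

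[3] J. Briët, D. Dadush, S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, Math. Program. 153 (2015) 179–199.

[4] S. Burer, K.M. Anstreicher, Second-order-cone constraints for extended trust-region subproblems, SIAM J. Optim. 23 (2013) 432–451.

[5] S. Burer, K.M. Anstreicher, Applications of the Lorentz positive cone in nonconvex quadratic optimization, arXiv:2609.32017.

[6] S. Burer, B. Yang, The trust region subproblem with non-intersecting linear constraints, Math. Program. 149 (2015) 253–264.

[7] M. Dodig, M. Stošić, J. Xavier, On minimizing a quadratic function on Stiefel manifold, Linear Algebra Appl. 475 (2015) 251–264.

[8] H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$, arXiv:1905.02575.

[9] J. Gouveia, T. Netzer, Positive polynomials and projections of spectrahedra, SIAM J. Optim. 21 (2011) 960–976.

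[10] J. Harris, Algebraic Geometry: A First Course, Springer, New York, 1992.

[11] S. Kelly, Y. Ouyang, B. Yang, A note on semidefinite representable reformulations for two variants of the trust-region subproblem, Oper. Res. Lett. 51 (2023) 695–701.

[12] W. Pawłucki, Le théorème de Puiseux pour une application sous-analytique, Bull. Polish Acad. Sci. Math. 32 (1984) 555–560.

[13] B.T. Polyak, Convexity of quadratic transformations and its use in control and optimization, J. Optim. Theory Appl. 99 (1998) 553–583.

[14] C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26–44.

[15] J.F. Sturm, S. Zhang, On cones of nonnegative quadratic functions, Math. Oper. Res. 28 (2003) 246–267.

[16] F.A. Valentine, Convex Sets, McGraw-Hill, New York, 1964.

[17] B. Yang, K.M. Anstreicher, S. Burer, Quadratic programs with hollows, Math. Program. 170 (2018) 541–553.

[18] Z. Zhou, H. Chen, Y. Xia, The quadratic convex hull of real $3\times2$ Stiefel matrices, arXiv:2611.40901.
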